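# Joint Causal Inference from Uncalibrated Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery from multiple contexts compares distributions across data sets, and so presupposes a common measurement scale. We remove this assumption. Each variable may be recorded through a different unknown injective map in each context, so that interventions are completely confounded with batch effects. We consider randomized contexts with unknown targets, and nonparametric models with smooth positive densities on a cube. Latent confounders are allowed, and so are feedback loops, each parameterized by its equilibrium kernel. For generic mechanisms, we prove that a conditional distribution that depends on each of its conditioning variables can be matched across two contexts only if it is truly invariant, and only by the true calibration. The data then determine the separations that Joint Causal Inference needs, for a graph that differs from the true one only by extra edges from contexts to variables without observed causes. For acyclic models without latent variables this is optimal, and we characterize which intervention effects are identifiable. For increasing measurement maps, the effect on any variable calibrated in this way has a $\sqrt N$-consistent, asymptotically normal estimator that uses neither the graph nor reference samples.

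**Keywords:** causal discovery, batch effects, unknown interventions, identifiability, semiparametric estimation

## 1. Introduction

Much of what can be learned about causes from several data sets comes from seeing what stays the same between them. Consider a biologist who measures two proteins, $X_1$ and $X_2$, in untreated cells on Monday and in treated cells on Tuesday. Both readings are higher on Tuesday. Unfortunately, the instrument was serviced overnight, and each channel now has a different, unknown response curve. Did the treatment raise the protein levels, or did the instrument?

The question appears to have no answer, since treatment and batch coincide (Leek et al., 2010). Suppose, however, that the treatment acts on $X_1$ only, and that on both days

$$X_2\mid X_1=x\ \sim\ \mathcal N(x,\,1+x^2).$$

Let $\psi_1,\psi_2$ be increasing changes of scale that preserve this conditional distribution. Since $\psi_2$ takes one normal distribution to another, $\psi_2(y)=ay+b$. Comparing means gives $\psi_1(x)=ax+b$. Comparing variances gives $a^2(1+x^2)=1+(ax+b)^2$, so $a=1$ and $b=0$. Exactly one recalibration of Tuesday's data therefore reproduces Monday's conditional distribution. The untouched mechanism has calibrated both channels, including that of the treated protein. Had the variance been constant, any common shift would have fitted.

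This matters for Joint Causal Inference (JCI; Mooij, Magliacane and Claassen, 2020), which adds context variables to a causal model and looks for independences in the pooled data. Its authors warn about batch effects (their Section 3.4.3), and assume them away when interpreting flow cytometry data (their Section 5.8). If every channel drifts, each context variable becomes adjacent to every recorded variable, and no invariances are left to exploit.

We show that the example is typical, even when one does not know which mechanisms are untouched. The idea is to search for recalibrations that make a conditional distribution invariant. The danger is that an infinite-dimensional search may manufacture invariances. We prove that generically it cannot. For the smooth positive models of Section 2, we obtain the following.

1. **Calibration.** Generically, an invariant conditional distribution can be detected under arbitrary injective distortions of the individual variables, provided it depends on each of its (one or more) conditioning variables. It then identifies the calibration of all its variables (Theorems 7 and 9).
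2. **Discovery.** Generically, the data determine the JCI separations of an explicit graph $\mathcal G^+$, which has the same edges between system variables as the true graph (Theorem 10).
3. **Completeness.** For acyclic models without latent variables, $\mathcal G^+$ characterizes distributional equivalence. The effect of an intervention on a descendant is generically identifiable exactly when that descendant is an endpoint of an edge into an untargeted variable (Theorem 12).
4. **Estimation.** For generic mechanisms and increasing distortions, effects on calibrated variables can be estimated at the parametric rate (Theorem 13).

Section 2 fixes notation, and Section 3 introduces the measurement model. Section 4 contains the identifiability results and a comparison with related work. Section 5 treats estimation, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Background

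### 2.1 Graphs and Contexts

Let $\mathcal I$ and $\mathcal L$ be finite sets of observed and latent system variables, and put $\mathcal V=\mathcal I\cup\mathcal L$. We use the diagonal design of JCI: there is a baseline context $0$, and one further context for each context variable $k\in\mathcal K$.

The graph $\mathcal G$ consists of a directed graph on $\mathcal V$, edges from each $k$ to its *targets* $T_k\subseteq\mathcal V$, and bidirected edges between all context nodes. This encodes JCI Assumptions 1–3. Neither the graph nor the targets are known, and target sets may have any size.

A *block* is a strongly connected component in $\mathcal V$. For a block $B$, let $\mathrm{pa}(B)$ be its parents in $\mathcal V\setminus B$, and let $\mathrm{fa}(B)=B\cup\mathrm{pa}(B)$ be its *family*. We write $\mathrm{an}(W)$ for the ancestors of $W$ in $\mathcal V$, including $W$ itself.

Separation means $\sigma$-separation, which is $d$-separation in the acyclic case. For $i,j\in\mathcal I$, $k\in\mathcal K$ and $S\subseteq\mathcal I$, we write

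$$i\perp j\mid S\qquad\text{and}\qquad i\perp k\mid S$$

for separation given $S$ *and all remaining context nodes*. We call these the *JCI separations*. They are the only queries made by the algorithm FCI-JCI123r (Mooij et al., 2020, Section 4.2.5).

### 2.2 Models and Markov Properties

Each variable takes values in $[0,1]$. In context $c\in\{0\}\cup\mathcal K$, the density is

$$p_c(x)=\prod_B\kappa_{B,c}(x_B\mid x_{\mathrm{pa}(B)}),\qquad \kappa_{B,k}=\kappa_{B,0}\ \text{ if }B\cap T_k=\emptyset. \tag{1}$$

The kernels are positive and $C^\infty$ on closed cubes, and otherwise arbitrary. Let $\Theta(\mathcal G)$ be the set of all such families $\theta$ of kernels.

For acyclic $\mathcal G$, these are causal Bayesian networks. A simple structural causal model with cycles also factorizes over blocks, with $\kappa_B$ the equilibrium distribution of a loop given its inputs (Bongers et al., 2021). For cyclic graphs, our genericity statements refer to these kernels, and not to the individual equations inside a loop.

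Fix $W\subseteq\mathcal I$, and call the nodes of $\mathrm{an}(W)\setminus W$ *hidden*. Link two blocks in $\mathrm{an}(W)$ if their families share a hidden node. The connected components are the *clusters* of $W$. The *boundary* $\partial\Lambda$ of a cluster $\Lambda$ is the set of nodes of $W$ in its families. The cluster is *$k$-targeted* if one of its blocks meets $T_k$. Integrating (1) gives

$$p_c(x_W)=\prod_\Lambda g_{\Lambda,c}(x_{\partial\Lambda}),\qquad g_{\Lambda,c}=\int\prod_{B\in\Lambda}\kappa_{B,c}, \tag{2}$$

where the integral is over the hidden nodes of $\Lambda$.

**Lemma 1.** *Let $i,j\in W$ be distinct, and let $k\in\mathcal K$.*

*(i) $i\perp j\mid W\setminus\{i,j\}$ if and only if no cluster has both $i$ and $j$ in its boundary. In that case the corresponding conditional independence holds in every context.*

*(ii) For any $W\ni i$, we have $i\perp k\mid W\setminus\{i\}$ if and only if no $k$-targeted cluster has $i$ in its boundary. In that case $p_k(x_i\mid x_{W\setminus i})=p_0(x_i\mid x_{W\setminus i})$.*

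**Proof.** $\sigma$-separation equals $d$-separation in the acyclification. There, each block is complete in bidirected edges, and its nodes inherit all its outside parents (Forré and Mooij, 2017; Bongers et al., 2021). In turn, $d$-separation equals undirected separation after restricting to ancestors and making each district, together with its parents, a clique (Richardson, 2003).

Here the cliques are $\mathcal K$ and the families, each with its context parents added. Nodes of $\mathrm{an}(W)$ that are not ancestors of $W$ in the acyclification lie in one family only, so keeping them creates no new connections. A connecting path can have only hidden interior nodes, which gives both criteria. The distributional statements follow from (2). ∎

### 2.3 Generic Properties

The set $\Theta(\mathcal G)$ is open and convex in a separable affine Fréchet space. A *direction* is a family of smooth perturbations of the kernels, each integrating to zero over $x_B$.

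**Definition 2.** A relatively closed set $Z\subseteq\Theta(\mathcal G)$ is *thin* if there are finitely many directions $\eta_l$ such that $\{t:\theta+\sum_l t_l\eta_l\in Z\}$ is Lebesgue null for every $\theta$. A set is *negligible* if countably many thin sets cover it. A property is *generic* if it holds outside a negligible set.

Thin sets are nowhere dense, and they are shy in the sense of Hunt, Sauer and Yorke (1992). So a generic property is typical both in the sense of Baire category and in the sense of prevalence.

## 3. Joint Causal Inference with Batch Effects

### 3.1 Modeling the Measurements

**Assumption** ("Variable-wise measurement"). In context $c$ we observe

$$Y_u=\varphi_{c,u}(X_u),\qquad u\in\mathcal I,$$

where each $\varphi_{c,u}:[0,1]\to\mathbb R$ is an unknown injective Borel map.

Let $Q_c$ be the law of $Y$ in context $c$. We impose no genericity on $\varphi$, so it may be chosen adversarially given $\theta$. If the maps are increasing, the observer effectively knows only the copula of each context.

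The *calibration* of $u$ in context $k$ is $\chi_{k,u}=\varphi_{0,u}\circ\varphi_{k,u}^{-1}$. It converts a reading into the reading the baseline instrument would have given. The *effect* of $k$ on $u$ is the contrast between the law of $\chi_{k,u}(Y_u)$ under $Q_k$ and that of $Y_u$ under $Q_0$.

### 3.2 Anchors

**Definition 3.** Let $i\in\mathcal I$ and $S\subseteq\mathcal I\setminus\{i\}$. The *blanket* of $(i,S)$ is

$$S'=\{j\in S: i\not\perp j\mid S\setminus\{j\}\}.$$

The pair is *tight* if $S'=S\ne\emptyset$. A tight pair is a *$k$-anchor* if $i\perp k\mid S$. The set $A_k$ of *anchored variables* is the union of $\{i\}\cup S$ over all $k$-anchors.

**Lemma 4.** *Either $S'=\emptyset$ or $(i,S')$ is tight. In both cases, $i\perp k\mid S$ if and only if $i\perp k\mid S'$.*

**Proof.** Separation satisfies the graphoid axioms. By intersection, $i$ is separated from $S\setminus S'$ by $S'\cup\mathcal K$. If $i\perp j\mid S'\setminus\{j\}$ for some $j\in S'$, contraction and weak union give $i\perp j\mid S\setminus\{j\}$, a contradiction. In the last claim, the forward implication follows by intersection and decomposition, and the converse by contraction and weak union. ∎

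Let $\mathcal G^+$ be $\mathcal G$ with an edge $k\to u$ added whenever $u\in\mathcal I\setminus A_k$ is not a descendant of $k$.

**Proposition 5.**

*(i) The separations $i\perp j\mid S$ are the same in $\mathcal G$ and $\mathcal G^+$. The separation $i\perp k\mid S$ holds in $\mathcal G^+$ if and only if it holds in $\mathcal G$ and $i\in A_k$.*

*(ii) If $k\to u$ was added, then $u$ has no observed ancestor other than itself.*

*(iii) If $\mathcal G$ is acyclic and $\mathcal L=\emptyset$, then*

$$A_k=\bigcup\{\mathrm{fa}(v): v\notin T_k,\ \mathrm{pa}(v)\neq\emptyset\}.$$

**Proof.** (i) The added edges change no cluster, which proves the first claim. If $i\perp k\mid S$ in $\mathcal G^+$, the same holds in $\mathcal G$. Were $i\notin A_k$, Lemma 4 would give $S'=\emptyset$ and $i\perp k\mid\emptyset$. Then $k\to i$ would have been added, a contradiction.

Conversely, let $i\in A_k$, and suppose the separation holds in $\mathcal G$ but not in $\mathcal G^+$. Then some cluster of $\{i\}\cup S$ has $i$ in its boundary and contains the block of a node $u$ for which $k\to u$ was added. In particular, $u\ne i$.

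Replacing $S$ by $S\cup\{u\}$ keeps the ancestor set and refines the clusters, so $i\perp k\mid S\cup\{u\}$ in $\mathcal G$. Take a chain of linked blocks from a family containing $i$ to the block of $u$, and stop at the first family containing $u$. No link of this chain uses $u$. So $u$ is in the blanket of $(i,S\cup\{u\})$, and Lemma 4 gives $u\in A_k$, a contradiction.

(ii) If $j\neq u$ were an observed ancestor of $u$, then $(u,\{j\})$ would be tight. It would be an anchor, because $\mathrm{an}(u)$ contains no target of $k$.

(iii) For $v$ as in the formula, $(v,\mathrm{pa}(v))$ is an anchor. Conversely, any $u\in A_k$ lies in the boundary of an untargeted cluster with at least two boundary nodes. So $u\in\mathrm{fa}(v)$ for some $v\notin T_k$ in this cluster. If $v$ had no parents, then $v=u$, and the cluster would be $\{u\}$, with only one boundary node. ∎

## 4. Causal Discovery from Uncalibrated Contexts

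### 4.1 Faithfulness and Rigidity

For a pair $(i,S)$, write $W=\{i\}\cup S$. Let $F(x_W)$ be the conditional distribution function of $X_i$ given $X_S$ in context $0$.

**Definition 6.** A parameter $\theta$ is *regular* if the following hold for all $k$.

- **(R1)** If $X_i$ and $X_j$ are independent given $X_S$ under $p_0$, then $i\perp j\mid S$. If $p_k(x_i\mid x_S)=p_0(x_i\mid x_S)$, then $i\perp k\mid S$.
- **(R2)** Let $(i,S)$ be tight. Suppose that Borel maps $\psi_u:[0,1]\to[0,1]$ and real functions $\alpha,\beta$ satisfy
$$p_k(x_W)=\alpha(x_i)\,\beta(x_S)\,p_0\big((\psi_u(x_u))_{u\in W}\big)\quad\text{a.e.} \tag{3}$$
Then every $\psi_u$ is the identity almost everywhere.
- **(R3)** Let $(i,S)$ be tight. (a) For each $u\in W$ and $t\in[0,1]$, there is an $x$ with $x_u=t$ and $\partial_uF(x)\ne0$. (b) If continuous functions $\zeta_u$ satisfy $\sum_{u\in W}\zeta_u(x_u)\partial_uF(x)=0$ for all $x$, they all vanish.

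Condition (R1) is ordinary faithfulness. Condition (R2) excludes accidental symmetries. Condition (R3) is its infinitesimal version, and is needed only for estimation. The main technical result is the following.

**Theorem 7.** *For every $\mathcal G$, regularity is generic in $\Theta(\mathcal G)$.*

**Proof.** See Appendix A. ∎

The proof rests on a count. On an $n\times n$ grid in two coordinates, (3) imposes $n^2$ equations, while $\psi,\alpha,\beta$ contribute only $O(n)$ unknowns. The difficulty is that the values of a marginal density are not free parameters, because they are integrals of products of normalized kernels.

The simplest exceptions are familiar. Let $S=\{j\}$, with $\partial_jF\neq0$ for $0<x_i<1$, and suppose (R3b) fails. Then $\zeta_j$ has no zeros, and $\zeta_i$ has none in $(0,1)$. If $f_u'=1/\zeta_u$, then $F$ is a function of $f_i(x_i)-f_j(x_j)$. So the mechanism is post-nonlinear in the sense of Zhang and Hyvärinen (2009).

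### 4.2 Calibration and Discovery

The next notion involves only the observed laws.

**Definition 8.** An *alignment* of $(i,S)$ in context $k$ is a tuple $(\tau_u)_{u\in W}$ of Borel maps $\mathbb R\to\mathbb R$ such that, for $Y\sim Q_k$:

1. each $\tau_u$ is injective on a set containing $Y_u$ almost surely;
2. the law of $\tau_u(Y_u)$ has the same null sets as the $u$-marginal of $Q_0$;
3. the conditional law of $\tau_i(Y_i)$ given $(\tau_j(Y_j))_{j\in S}$ equals that of coordinate $i$ given $S$ under $Q_0$.

**Theorem 9.** *Let $\theta$ be regular and $\varphi$ arbitrary. A tight pair has an alignment in context $k$ if and only if it is a $k$-anchor. In that case, every alignment satisfies $\tau_u=\chi_{k,u}$ almost surely, for all $u\in W$.*

**Proof.** For an anchor, $\chi_k$ is an alignment by Lemma 1. This direction does not use regularity.

Given an alignment, put $\psi_u=\varphi_{0,u}^{-1}\circ\tau_u\circ\varphi_{k,u}$. This Borel map is defined and injective off a null set. It carries Lebesgue measure to a measure with an almost everywhere positive density $\rho_u$. Under $p_k$, the density of $\psi(X_W)$ at the point $\psi(x)$ is therefore

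$$p_k(x_W)\prod_u\rho_u(\psi_u(x_u)).$$

By property 3, this equals $p_0(\psi(x))$ times a function of $x_S$. That is equation (3), so $\psi$ is the identity by (R2). Hence $\tau=\chi_k$ and $p_k(x_i\mid x_S)=p_0(x_i\mid x_S)$. By (R1), the pair is an anchor. ∎

**Theorem 10.** *There is a procedure, depending only on $(Q_c)_c$, that for every $\mathcal G$, every regular $\theta$ and every $\varphi$ returns:*

*(i) the sets $A_k$ and the calibrations $\chi_{k,u}$ for $u\in A_k$, and hence the effects on these variables;*

*(ii) all JCI separations of $\mathcal G^+$.*

**Proof.** Injective maps of single variables preserve conditional independence. So by Lemma 1 and (R1), $Q_0$ determines all separations $i\perp j\mid S$, and with them all blankets and tight pairs. Theorem 9 then gives (i).

To decide whether $i\perp k\mid S$ in $\mathcal G^+$, compute the blanket $S'$.

- If $S'\ne\emptyset$, answer yes exactly when $(i,S')$ has an alignment.
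- If $S'=\emptyset$, answer yes exactly when $i\in A_k$ and $\chi_{k,i}$ carries the $i$-marginal of $Q_k$ to that of $Q_0$.

The answers are correct by Lemmas 1 and 4, Proposition 5(i) and (R1). ∎

For acyclic $\mathcal G$, running FCI-JCI123r on these answers gives the output it would give on perfectly calibrated, faithful data from $\mathcal G^+$. Its conclusions about the system variables are therefore sound for $\mathcal G$, also under latent confounding. If $\mathcal G^+=\mathcal G$, the batch effects cost nothing.

**Corollary 11.** *Among regular acyclic models without latent variables in which each variable is the sole target of some context, the uncalibrated data determine the graph on $\mathcal I$.*

**Proof.** The separations give the skeleton. Let $a,b$ be adjacent. We claim that $a\to b$ exactly when, for some $k$, the node $b$ can be separated from $k$ in $\mathcal G^+$ and every separating set contains $a$.

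If $a\to b$, take $k$ with $T_k=\{a\}$. By Proposition 5(ii), $k\to b$ is not in $\mathcal G^+$, so $b$ can be separated from $k$. Every separating set must block $k\to a\to b$. If instead $b\to a$ and $b$ can be separated from $k$, then $\mathrm{pa}(b)$ is a separating set that omits $a$. ∎

### 4.3 Completeness

Let $\mathcal Q(\mathcal G)$ be the set of families $(Q_c)_c$ generated by some $\theta\in\Theta(\mathcal G)$ and some $\varphi$.

**Theorem 12.** *Let $\mathcal G$ and $\mathcal H$ be acyclic graphs on the same nodes, without latent variables.*

*(i) $\mathcal Q(\mathcal G)=\mathcal Q(\mathcal H)$ if and only if $\mathcal G^+$ and $\mathcal H^+$ have the same JCI separations.*

*(ii) Let $u\in\mathcal I$ be a descendant of $k$ in $\mathcal G$. The effect of $k$ on $u$ is generically identifiable if and only if $u\in A_k$. If $u\notin A_k$, every smooth positive density of $X_u$ in context $k$ is compatible with the data, even when $\mathcal G$ and $\varphi_0$ are known.*

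**Proof.** Let $u\notin A_k$. By Proposition 5(iii), all children of $u$ are in $T_k$, and either $u\in T_k$ or $\mathrm{pa}(u)=\emptyset$. Take an increasing smooth diffeomorphism $\sigma$ of $[0,1]$. In context $k$ only, replace $X_u$ by $\sigma(X_u)$ and $\varphi_{k,u}$ by $\varphi_{k,u}\circ\sigma^{-1}$. This preserves the data, and changes only the kernels of $u$ and its children.

(ii) Sufficiency is Theorem 10. A descendant $u\notin A_k$ must lie in $T_k$, so the replacement stays in $\Theta(\mathcal G)$. A suitable $\sigma$ produces any smooth positive density. For fixed $\sigma$, the replacement is an affine homeomorphism of $\Theta(\mathcal G)$, so generically both models are regular. Thus assuming regularity does not remove the ambiguity.

(i) For each added edge $k\to u$, the node $u$ has no parents in $\mathcal V$. We can choose $\sigma$ to turn $\kappa_{u,k}$ into $\kappa_{u,0}$. Hence $\mathcal Q(\mathcal G^+)=\mathcal Q(\mathcal G)$.

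Next, a family of smooth positive densities has the form (1) for $\mathcal G^+$ exactly when it satisfies the independences and invariances attached to the JCI separations of $\mathcal G^+$. Indeed, by positivity, the pairwise independences given the other predecessors in a causal order yield the factorization. The separations $i\perp k\mid\mathrm{pa}(i)$ yield the shared kernels. This proves the "if" part.

Conversely, suppose $\mathcal Q(\mathcal G)=\mathcal Q(\mathcal H)$. Data from a regular model on $\mathcal G$ then also come from some model on $\mathcal H$. By (R1), every separation $i\perp j\mid S$ of $\mathcal H$ holds in $\mathcal G$. By symmetry, the two graphs share these separations, and hence their blankets.

The calibration of the $\mathcal H$-model aligns every anchor of $\mathcal H$. By Theorem 9, each such anchor is an anchor of $\mathcal G$, and the two calibrations agree on it. By symmetry, the anchors coincide.

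Finally, let $i\in A_k$ and $i\perp k\mid\emptyset$ in $\mathcal H$. Then the calibrated marginals of $i$ agree, so the same separation holds in $\mathcal G$ by (R1). The reverse holds by symmetry. Lemma 4 and Proposition 5(i) finish the proof. ∎

For example, for $X_1\to X_2$, one uncalibrated intervention on $X_1$ generically reveals the causal direction and both effects. One uncalibrated intervention on $X_2$ reveals neither the direction nor the effect on $X_2$.

### 4.4 Related Work

Table 1 compares the assumptions of approaches that relate several data sets.

| Approach | Measurement map | Shared across contexts |
|---|---|---|
| Invariance-based discovery | common to all contexts | some mechanisms |
| Nonparametric representation learning | common to all contexts, mixes variables | the measurement map |
| Sturma et al. (2023) | context-specific, linear | law of some latent variables |
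| Luo and Wei (2019); Song et al. (2020) | context-specific, parametric | mixture components |
| This work | context-specific, any injection per variable | some unknown mechanisms |

*Table 1: Assumptions used to compare contexts.*

**Invariance.** Peters et al. (2016), Yang et al. (2018), Jaber et al. (2020) and Mooij et al. (2020) use invariant conditional distributions for discovery. Turkoglu et al. (2026) treat cyclic models with unknown soft interventions. All use a common scale. The description of (1) by independences and invariances, used in Theorem 12, follows Yang et al. Harris and Drton (2013) handle unknown monotone scales within one data set.

**Representation learning.** Von Kügelgen et al. (2023) and Ng et al. (2026) allow a measurement map that mixes the variables, but keep it fixed across contexts. Their setting and ours do not contain each other.

**Batch correction.** One established remedy is to use known controls, either control features (Gagnon-Bartsch and Speed, 2012) or a control group (Athey and Imbens, 2006). Closest in spirit to our work are Luo and Wei (2019) and Song et al. (2020), who identify parametric batch effects from subpopulations shared between batches, and Zhang et al. (2013), who identify location-scale changes in domain adaptation. We know of no earlier nonparametric result in which the shared structure must itself be discovered.

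**Techniques.** Typical faithfulness is due to Meek (1995) and, nonparametrically, to Boeken et al. (2024). Appendix A combines a covering argument in the style of Sauer et al. (1991) with the box inequality of hypergraph regularity theory (Gowers, 2007). Appendix B uses the standard one-step correction with sample splitting (Bickel et al., 1993; Chernozhukov et al., 2018).

## 5. Estimation

Recovering unknown functions from an invariance constraint could be an ill-posed problem. For regular parameters it is not. We take the baseline scale as the unit of measurement and, for a smooth function $\xi$, consider the average effect

$$\Delta=\mathbb E_k\,\xi(X_u)-\mathbb E_0\,\xi(X_u).$$

**Theorem 13.** *Let $\theta$ be regular, let $\varphi_{0}$ be the identity, and let all other $\varphi_{k,u}$ be strictly increasing. Suppose we have $2N$ independent observations per context. There are estimators that use no knowledge of $\mathcal G$ or $\theta$, and use the non-baseline data only through their ranks, such that:*

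*(i) the sets $A_k$ and the JCI separations of $\mathcal G^+$ are recovered with probability tending to one;*

*(ii) for each $u\in A_k$, $\sqrt N(\hat\Delta-\Delta)$ converges in distribution to $\mathcal N(0,v)$, where $v<\infty$ is consistently estimated.*

**Proof.** See Appendix B. ∎

When $v>0$, this gives asymptotically valid confidence intervals. The convergence is pointwise in $\theta$. It is uniform in the batch effects, because ranks do not depend on them.

## 6. Conclusions and Discussion

In generic smooth models, an untouched mechanism acts as a calibration standard that is present in both batches, and it can be found from the data. Complete confounding of an intervention with variable-wise batch effects then leaves the JCI separations of $\mathcal G^+$ available. For increasing distortions, effects on anchored variables remain estimable at the usual rate.

The results have definite limits. The measurement maps must be injective and act on one variable at a time, so batch-specific noise and cross-talk between channels are not covered. A batch factor that changes the system itself counts as part of the intervention. With latent variables or cycles, we prove that anchoring is sufficient, but not that it is necessary. Precision may be poor near symmetric mechanisms, such as linear ones with additive noise. Finally, we make no claim of computational efficiency.

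## Appendix A. Regularity Is Generic

### A.1 Excluding Coincidences

Fix $W\subseteq\mathcal I$, a context $k$, an ordering $(c,c')$ of $\{0,k\}$, and a cluster $\Lambda$ of $W$ with $m$ blocks. Put $\epsilon=0$ if $\Lambda$ is $k$-targeted, and $\epsilon=1$ otherwise. In this appendix, $p_c$ denotes the marginal density on $W$.

Let $\Sigma\subseteq\mathbb R^d$ be a product of closed, possibly unbounded, intervals. For $s\in\Sigma$, let $\ell_{s,1},\dots,\ell_{s,R}$ be linear functionals of a pair of smooth functions on $[0,1]^W$. Each is a combination of a fixed finite number of values and first derivatives, with points and coefficients polynomial in $s$. Call $(\theta,s)$ a *coincidence* if:

- **(C1)** $\ell_{s,r}(p_c,p_{c'})=0$ for all $r$;
- **(C2)** the $R$ functionals $h\mapsto\ell_{s,r}(hp_c,\epsilon hp_{c'})$, defined on smooth functions $h(x_{\partial\Lambda})$, are linearly independent.

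**Lemma 14.** *If $R>dm2^m$, the set of $\theta$ that occur in a coincidence is negligible.*

**Proof.** The space $\Theta(\mathcal G)\times\Sigma$ is second countable. So it suffices to find, around each coincidence $(\theta_0,s_0)$, a relatively closed neighbourhood $\mathcal U$ of $\theta_0$ and a compact neighbourhood $\Sigma_0$ of $s_0$ such that

$$Z=\{\theta\in\mathcal U:\text{(C1) holds for some }s\in\Sigma_0\}$$

is thin. This set is relatively closed by compactness of $\Sigma_0$.

*Step 1: the directions.* Write $p_c=g_{\Lambda,c}\,\bar g_c$, and likewise for $c'$. If $\epsilon=1$, then $g_{\Lambda,c}=g_{\Lambda,c'}$. So in either case, (C2) says that the functionals $h\mapsto\ell_{s_0,r}(h\bar g_c,\epsilon h\bar g_{c'})$ are independent. Polynomials are dense in $C^1$. Hence there are monomials $h_r=\prod_{u\in\partial\Lambda}h_{r,u}(x_u)$ for which the matrix

$$\big[\ell_{s_0,r}(h_{r'}\bar g_c,\ \epsilon h_{r'}\bar g_{c'})\big]_{r,r'\le R} \tag{4}$$

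is invertible.

In each $B\in\Lambda$, choose a node $v_B$ that is in $W$ or is a parent of another block in $\mathrm{an}(W)$. Such a node exists because $B\subseteq\mathrm{an}(W)$. Choose smooth probability densities $\lambda_0,\dots,\lambda_R$ on $[0,1]$ with disjoint supports. For $1\le r\le R$, define

$$\eta_{B,r}=\prod_{u\in\mathrm{fa}(B)}e_{B,r,u}(x_u)$$

with the following factors.

- For hidden $u$, take $e_{B,r,u}=\lambda_r-\lambda_0$ if $u=v_B$, and $e_{B,r,u}=\lambda_r$ otherwise.
- For $u\in\partial\Lambda$, take $h_{r,u}$ in one family containing $u$, and $1$ in the others. If $u=v_B$, modify $e_{B,r,u}$ so that it integrates to zero. Make the modification away from the finitely many $u$-coordinates used by $\ell_{s_0}$.

Each $\eta_{B,r}$ integrates to zero over $x_B$.

*Step 2: the leading term.* Add $\sum_r t_{B,r}\eta_{B,r}$ to the kernel that $B$ uses in context $c$. Then

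$$\Phi(t,s)=\big(\ell_{s,r}(p_c,p_{c'})\big)_{r\le R}$$

is affine in each of the $m$ vectors $t_B\in\mathbb R^R$ separately. The factors $\bar g_c$ and $\bar g_{c'}$ do not depend on $t$.

The part of $g_{\Lambda,c}$ involving all $m$ vectors is a sum over choices $(r_B)_B$, with coefficients $\int\prod_B\eta_{B,r_B}$. For each hidden $u$, at least one factor in $x_u$ is a plain $\lambda_{r_B}$, by the choice of the nodes $v_B$. So the $\lambda_0$ term drops out. The integral over $x_u$ is then positive if all families containing $u$ have the same index $r_B$, and zero otherwise. Since $\Lambda$ is connected, this part equals

$$\sum_r\gamma_r\,\tilde h_r(x_{\partial\Lambda})\prod_{B}t_{B,r}.$$

Here $\gamma_r>0$, and $\tilde h_r=h_r$ near the points used by $\ell_{s_0}$. If $\epsilon=1$, the same holds for $g_{\Lambda,c'}$. If $\epsilon=0$, then $g_{\Lambda,c'}$ does not depend on some $t_B$, so it has no such part.

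Given $t$ and $t'$, consider the $2^m$ *corners* obtained by choosing $t_B$ or $t_B'$ for each $B$. The alternating sum of $\Phi$ over the corners removes all lower-order terms. It equals

$$J(\theta,s)\,\pi,\qquad \pi_r=\prod_B(t_{B,r}-t'_{B,r}). \tag{5}$$

The matrix $J$ is continuous in $(\theta,s)$. At $(\theta_0,s_0)$ it is (4) with columns scaled by the $\gamma_r$. Choose $\mathcal U$ and $\Sigma_0$ so that $J^{-1}$ exists and is bounded on $\mathcal U\times\Sigma_0$.

*Step 3: a small-ball bound.* Fix $\theta\in\mathcal U$ and $s\in\Sigma_0$. Draw $t,t'$ independently and uniformly from a fixed cube in $\mathbb R^{mR}$. Let $E=\{t:|\Phi(t,s)|\le\delta\}$. Applying Cauchy–Schwarz once for each block gives the box inequality

$$\Pr(t\in E)^{2^m}\le\Pr(\text{all corners lie in }E).$$

On the latter event, (5) gives $|\pi_r|\le C\delta$ for every $r$. The $\pi_r$ are independent. Each of these inequalities forces one of $m$ factors to be $O(\delta^{1/m})$, so it has probability $O(\delta^{1/m})$. Hence, uniformly in $s$,

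$$\Pr(t\in E)=O\big(\delta^{R/(m2^m)}\big).$$

On the cube, $\Phi$ is uniformly Lipschitz in $s\in\Sigma_0$. A union bound over a net of $O(\delta^{-d})$ points gives

$$\Pr\big(\Phi(t,s)=0\text{ for some }s\in\Sigma_0\big)=O\big(\delta^{R/(m2^m)-d}\big).$$

This tends to zero with $\delta$, and the cube was arbitrary. Any translate of the span of the $\eta_{B,r}$ that meets $Z$ can be based at a point of $\mathcal U$. So $Z$ is thin. ∎

### A.2 Proof of Theorem 7

There are finitely many choices of nodes, sets and clusters. We show that each violation of regularity yields a coincidence with $R>dm2^m$, for a fixed sufficiently large $n$. We write $x$ for coordinate $i$, $y$ for coordinate $j$, and $z$ for the remaining coordinates of $W$. Unless stated otherwise, $c=0$.

**(R1).** If $i\not\perp j\mid S$, take $W=S\cup\{i,j\}$ and a cluster with $i,j\in\partial\Lambda$. Fix $z$, distinct $x_1,\dots,x_n$, and $y_1\ne y_2$. Conditional independence would give a number $\beta$ with

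$$p_0(x_a,y_1,z)-\beta\,p_0(x_a,y_2,z)=0,\qquad a\le n.$$

Here $d=1$ and $R=n$. Condition (C2) holds because $h(x_a,y_1,z)$ occurs only in the $a$th functional.

If $i\not\perp k\mid S$, take $W=S\cup\{i\}$ and a $k$-targeted cluster with $i\in\partial\Lambda$. Invariance would give $p_0(x_a,z)-\beta p_k(x_a,z)=0$ for some $\beta$ and all $a$. Again $d=1$ and $R=n$. Condition (C2) holds because $\epsilon=0$.

In the remaining cases $(i,S)$ is tight. For each $j\in S$, take a cluster with $i,j\in\partial\Lambda$.

**(R2).** Take $c=k$. Suppose (3) holds and $\psi_i$ is not the identity almost everywhere. Then for some interval $U$ with rational endpoints, the set $\{x\in U:\psi_i(x)\notin U\}$ has positive measure. By Fubini's theorem, we can choose distinct $x_1,\dots,x_n$ in this set, distinct $y_1,\dots,y_n$, and $z$, so that (3) holds on the whole grid:

$$p_k(x_a,y_b,z)-\alpha_a\beta_b\,p_0(x_a',y_b',z')=0,\qquad a,b\le n.$$

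Primes denote images under $\psi$. Let $s$ consist of all the coordinates and multipliers, so that $d\le6n+2|W|$ and $R=n^2$. The unprimed points have first coordinate in $U$, and the primed points do not. So $h(x_a,y_b,z)$ occurs only in the functional $(a,b)$, and (C2) holds. The same argument, with $x$ and $y$ exchanged, applies to $\psi_j$.

**(R3a).** We always have $\partial_iF>0$. Suppose $\partial_jF$ vanishes whenever $y=t$. Differentiating in $x$ shows that $\partial_j\log p_0(x,t,z)$ does not depend on $x$. For fixed $z$ and fixed distinct $x_a$, this gives

$$\partial_jp_0(x_a,t,z)-\beta\,p_0(x_a,t,z)=0,\qquad a\le n.$$

Here $s=(t,\beta)$ and $R=n$. The derivative $\partial_jh(x_a,t,z)$ occurs only in the $a$th functional.

**(R3b).** Suppose $\sum_u\zeta_u\partial_uF=0$. Solving for $\zeta_i$ at a fixed $x_S$ shows that $\zeta_i$ is smooth. Differentiating in $x_i$ and multiplying by $p_0(x_S)$ gives

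$$\sum_{u\in W}\zeta_u(x_u)\,\partial_up_0=\big(\alpha(x_i)+\beta(x_S)\big)\,p_0$$

for suitable $\alpha,\beta$. If $\zeta_i\not\equiv0$ or $\zeta_j\not\equiv0$, evaluate this on an $n\times n$ grid $(x_a,y_b,z)$ on which that function has no zeros. Let $s$ consist of the grid coordinates and the values of $\zeta,\alpha,\beta$ on them. Again $d\le6n+2|W|$ and $R=n^2$. The functionals in (C2) are supported at distinct points, and each has a nonzero coefficient on $\partial_ih$ or $\partial_jh$. They are therefore independent. ∎

## Appendix B. Proof of Theorem 13

Throughout, $\theta$ is regular, and $\|\cdot\|$ is the supremum norm. For a tight pair, $F_k$ denotes the analogue of $F$ in context $k$. A *monotone map* is a tuple of nondecreasing maps $[0,1]\to[0,1]$, acting coordinatewise.

### B.1 Stability of the Calibration

**Lemma 15.** *Let $(i,S)$ be tight. If it is not a $k$-anchor, then $\|F\circ\psi-F_k\|$ is bounded away from zero over monotone maps $\psi$. If it is a $k$-anchor, there is a constant $C$ such that every monotone map satisfies*

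$$\|\psi-\mathrm{id}\|\le C\,\|F\circ\psi-F\|.$$

**Proof.** Suppose $\|F\circ\psi^n-F_k\|\to0$. By Helly's theorem, a subsequence converges pointwise to a monotone map $\psi$ with $F\circ\psi=F_k$. Fixing $x_S$ and inverting $F$ in coordinate $i$ shows that $\psi_i$ is smooth. Differentiation in $x_i$ then gives (3). By (R2) and monotonicity, $\psi$ is the identity everywhere. So $F=F_k$, and the pair is an anchor by (R1). This proves the first claim. The convergence of the subsequence is uniform, because the maps are monotone and the limit is continuous.

If the second claim fails, there are $\psi^n=\mathrm{id}+h^n$ with $\|F\circ\psi^n-F\|/\|h^n\|\to0$. By the above, we may assume $\|h^n\|\to0$. Put $\zeta^n=h^n/\|h^n\|$. Taylor's theorem gives $\sum_w\zeta^n_w\partial_wF\to0$ uniformly.

Fix $w\in W$ and $t\in[0,1]$. By (R3a), we can fix the other coordinates so that $|\partial_wF|$ is bounded away from zero for $x_w$ near $t$. There,

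$$\zeta_w^n(x_w)=-\sum_{w'\ne w}\zeta^n_{w'}(x_{w'})\,\frac{\partial_{w'}F}{\partial_wF}+o(1).$$

Finitely many such neighbourhoods cover $[0,1]$ for each $w$. Pass to a subsequence along which the finitely many numbers $\zeta^n_{w'}(x_{w'})$ converge. Then $\zeta^n$ converges uniformly to a continuous $\zeta$ with $\|\zeta\|=1$ and $\sum_w\zeta_w\partial_wF=0$. This contradicts (R3b). ∎

### B.2 Preliminary Estimates

This subsection uses the first $N$ observations of each context.

We estimate a smooth density on a cube by its empirical Legendre expansion, with degree at most $D$ in each coordinate. The basis functions and their first three derivatives are bounded by a power of $D$. The truncation error in $C^3$ decays faster than every power of $D$. So with $D$ a sufficiently small power of $N$, depending only on $|\mathcal I|$,

$$\|\hat p-p\|_{C^3}=O_P\big(N^{1/20}(N^{-1/2}+\delta)\big). \tag{6}$$

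This holds even if each sample point has been moved by at most $\delta$ within the cube. The bound passes to marginals and conditional distribution functions, since the densities are positive. On the events of vanishing probability where an estimate below is undefined, we assign it an arbitrary value.

To test a conditional independence in context $0$, compare

$$\big\|\hat p(x_W)\hat p(x_{W\setminus\{i,j\}})-\hat p(x_{W\setminus i})\hat p(x_{W\setminus j})\big\|$$

with $N^{-1/4}$. By (6) and (R1), this finds all blankets and tight pairs with probability tending to one.

Let $\Gamma_w$ be the distribution function of $X_w$ in context $k$. It is a smooth diffeomorphism of $[0,1]$. The normalized ranks of the observations are uniformly within $O_P(N^{-1/2})$ of $\Gamma(X)$. So (6) yields an estimate $\hat F^*$ of $F^*=F_k\circ\Gamma^{-1}$, and an estimate $\hat F$ of $F$, both with error $O_P(N^{-9/20})$.

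For each tight pair, let $\hat\sigma$ minimize $\|\hat F\circ\sigma-\hat F^*\|$ over the finitely many monotone step maps with jumps and values in $\{0,1/N,\dots,1\}$. For an anchor, the minimum is $O_P(N^{-9/20})$, as one sees by approximating $\Gamma^{-1}$. Otherwise it stays away from zero, by Lemma 15. The threshold $N^{-1/4}$ therefore finds the anchors.

For an anchor, Lemma 15 applied to $\hat\sigma\circ\Gamma$ gives $\|\hat\sigma-\Gamma^{-1}\|=O_P(N^{-9/20})$. Let $\hat\chi_w$ be $\hat\sigma_w$ composed with the empirical distribution function of $Y_w$. Then

$$\hat\chi_w(\varphi_{k,w}(x_w))=x_w+h_w(x_w),\qquad\|h\|=O_P(N^{-9/20}). \tag{7}$$

Marginal invariance of an anchored variable can now be tested by the Kolmogorov distance between the calibrated sample and the baseline sample, again with threshold $N^{-1/4}$. With the procedure of Theorem 10, this proves part (i).

For part (ii), use the first detected anchor containing $u$, in a fixed ordering. With probability tending to one, it is the first true such anchor. Apply (6) to the calibrated sample to estimate $p_k(x_W)$. Then $\|h\|$ and the $C^3$ errors of $\hat F,\hat p_0,\hat p_k$ are all $O_P(\delta_N)$, where $\delta_N=N^{-1/3}$.

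### B.3 Removing the First-Order Error

Define an operator on $\bigoplus_{w\in W}C^2[0,1]$ by

$$(\mathcal T\zeta)_w(x_w)=\int\partial_wF\,\sum_{w'}\zeta_{w'}(x_{w'})\,\partial_{w'}F\;dx_{W\setminus w}.$$

Its diagonal part is multiplication by smooth functions, which are positive by (R3a). Its off-diagonal parts are integral operators with smooth kernels, and hence compact. If $\mathcal T\zeta=0$, then $\int(\sum_w\zeta_w\partial_wF)^2=0$, so $\zeta=0$ by (R3b). By the Fredholm alternative, $\mathcal T$ has a bounded inverse.

Let $b_u=\xi'(x_u)p_k(x_u)$, and let $b_w=0$ for $w\ne u$. Put $\zeta=\mathcal T^{-1}b$ and $\nu=\sum_w\zeta_w\partial_wF$. For $c\in\{0,k\}$, define

$$M(x)=\int_0^1\nu(t,x_S)\big(F(t,x_S)-\mathbb 1\{x_i\le t\}\big)\,dt,\qquad M_c=\frac{M}{p_c(x_S)}.$$

Then $\partial_iM=\nu$ and $\int M\,\partial_iF\,dx_i=0$. Since the pair is an anchor, $p_c(x_W)=p_c(x_S)\,\partial_iF$ in both contexts. In particular,

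$$(\partial_iM_k)\,p_k(x_W)=\nu\,\partial_iF.$$

For $w\in S$, differentiate $\int M_k\,\partial_iF\,dx_i=0$ in $x_w$, and integrate by parts in $x_i$. The boundary terms vanish, because $F$ is constant at $x_i=0$ and at $x_i=1$. This gives

$$\int(\partial_wM_k)\,p_k(x_W)\,dx_i=\int\nu\,\partial_wF\,dx_i.$$

Combining these identities with $\mathcal T\zeta=b$, we obtain, for all bounded measurable $h_w$,

$$\mathbb E_k\sum_w\partial_wM_k(X)\,h_w(X_w)=\mathbb E_k\,\xi'(X_u)\,h_u(X_u). \tag{8}$$

Construct $\hat M$ and $\hat M_c$ by the same formulas from the preliminary estimates. The estimated operator differs from $\mathcal T$ by $O_P(\delta_N)$ in operator norm. So $\hat M$ and $\hat M_c$ have $C^2$ error $O_P(\delta_N)$.

Let $\mathbb P_{N,c}$ be the average over the remaining $N$ observations of context $c$. In context $k$, write $\hat X=\hat\chi(Y_W)$. Define

$$\hat\Delta=\mathbb P_{N,k}\big[\xi(\hat X_u)-\hat M_k(\hat X)\big]-\mathbb P_{N,0}\big[\xi(X_u)-\hat M_0(X)\big].$$

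Condition on the first half of the data, and expand in $h$ using (7). By (8), the first-order terms cancel up to $O_P(\delta_N^2)$. The conditional bias is therefore

$$\int\Big(\int\hat M\,\partial_iF\,dx_i\Big)\Big(\frac{p_0(x_S)}{\hat p_0(x_S)}-\frac{p_k(x_S)}{\hat p_k(x_S)}\Big)dx_S+O_P(\delta_N^2).$$

Both factors in the integrand are $O_P(\delta_N)$. So the bias is $O_P(N^{-2/3})=o_P(N^{-1/2})$.

The summands converge uniformly, in probability, to $\xi(X_u)-M_c(X)$. By Chebyshev's inequality, replacing them by these limits changes the centred averages by $o_P(N^{-1/2})$. The central limit theorem now gives part (ii), with

$$v=\mathrm{Var}_k\big(\xi(X_u)-M_k(X)\big)+\mathrm{Var}_0\big(\xi(X_u)-M_0(X)\big).$$

The sum of the two sample variances of the summands estimates $v$ consistently. ∎
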